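# A Short Proof of the Clique Projection Theorem for the Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximum weight stable set problem can sometimes be made smaller by projecting a clique. Sewell, Jacobson, and Kaul extended this operation to hypergraphs with nonnegative node weights and justified it by a theorem with four parts, each proved by its own argument. This note derives the whole theorem from one description: the stable sets of the projection are the subsets of those stable sets of the original hypergraph that meet the clique. The description also gives the exact optimal value of the projected problem, whether or not an optimal stable set meets the clique. A short direct proof of their contraction theorem for graphs with nonnegative weights is included as well.

*Key words:* Maximum weight stable set; reductions; clique projection; hypergraphs

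## 1. Introduction

A set of nodes of a finite hypergraph $H=(V,E_H)$ is *stable* if it contains no hyperedge. Given weights $b\ge 0$ on $V$, write $b(S)=\sum_{v\in S}b_v$, and let $\alpha_b(H)$ be the weight of a maximum weight stable set (MWSS). The stable sets correspond to the feasible solutions of

$$
\mathrm{BIP}(H,b)\qquad \max\Big\{bx \;:\; \sum_{v\in h}x_v\le |h|-1\ \ \forall\, h\in E_H,\ \ x\in\{0,1\}^V\Big\}.
$$

Graphs are the case in which all hyperedges have two nodes. A maximum over an empty family is taken to be $-\infty$.

A reduction replaces an instance of this problem by a smaller one from which the optimum can be recovered; see [3] for a survey. Sewell, Jacobson, and Kaul [9] introduced several reductions. We regard their theorem on clique projections in hypergraphs [9, Theorem 13] as their main result. Their other principal reduction theorem [9, Theorem 10] concerns contracting a stable set together with its neighbors.

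This note proves the clique projection theorem from a single equivalence (Section 2) and the contraction theorem from a single inequality (Section 3). Both are obtained at full strength, and neither proof uses an outside result. The original proofs are already elementary, so the gain lies in needing fewer arguments. Each proof below is followed by an account of what is inherited and what is no longer needed.

## 2. Projecting a Clique in a Hypergraph

Clique projection goes back to Lovász and Plummer [6], who used it for claw-free graphs. Mannino and Sassano [7] studied the projection of an edge, and Mannino and Stefanutti [8] its weighted form. These operations add only ordinary edges, whereas the projection of [9] adds hyperedges of any size.

Among later work, Corrêa et al. [2, Lemma 1] prove the analogue of part (2) below for the projection that adds only ordinary edges. Vatshelle, Langedal, and Großmann [10] simplify many reductions for graphs by expressing them through three rules, one of which is essentially the projection of the closed neighborhood of a simplicial node. The only earlier proof of the hypergraph theorem known to us is the one in [9].

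We use the definitions of [9]. The *underlying graph* $G$ of $H$ has node set $V$, and its edges are the hyperedges of size two. Let $K$ be a nonempty clique of $G$ and put $b_K=\min_{v\in K}b_v$. A *stable cover* of $K$ is a set $C\subseteq V\setminus K$, stable in $G$, such that every $u\in K$ belongs to a hyperedge of $H$ contained in $C\cup\{u\}$. It is *minimal* if it ceases to be a stable cover when any one node is removed.

The *projection* $H_K$ has node set $V$. Its hyperedges are those of $H$ together with the minimal stable covers of $K$. Its weights are $b'_v=b_v-b_K$ for $v\in K$ and $b'_v=b_v$ otherwise, so that $b'\ge 0$.

**Theorem 1 (Sewell, Jacobson, and Kaul)** *Let $H$ be a hypergraph with weights $b\ge 0$, and let $K$ be a nonempty clique of its underlying graph.*

1. *Each stable set of $H_K$ extends to a stable set of $H_K$ that meets $K$.*
2. *Each stable set of $H$ that meets $K$ is stable in $H_K$.*
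3. $\alpha_{b'}(H_K)\le\alpha_b(H)-b_K$.
4. *Equality holds in (3) if some MWSS of $H$ meets $K$.*

**Proof.** Let $\mathcal T$ be the family of stable sets of $H$ that meet $K$. We claim that

$$
\text{the stable sets of } H_K \text{ are exactly the subsets of members of } \mathcal T. \tag{A}
$$

Sets of both kinds are stable in $H$, so fix a stable set $S$ of $H$. It fails to be stable in $H_K$ exactly when it contains a minimal stable cover. It lies in no member of $\mathcal T$ exactly when $S\cup\{u\}$ contains some $h_u\in E_H$ for every $u\in K$. The first condition implies the second by the definition of a cover. Conversely, if the second holds, then $h_u\not\subseteq S$ forces $u\in h_u\setminus S$ for every $u\in K$. Thus $S$ is itself a stable cover, and so contains a minimal one. This proves (A), and hence (1) and (2).

Each $T\in\mathcal T$ has exactly one node in the clique $K$. Since $b'\ge0$, (A) gives

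$$
\alpha_{b'}(H_K)=\max_{T\in\mathcal T}b'(T)=\max_{T\in\mathcal T}b(T)-b_K, \tag{B}
$$

and hence (3) and (4). ■

The proof in [9] consists of four arguments. Part (1) is shown by contradiction, using tight constraints of the projected program. Part (2) is shown by checking each added constraint. Parts (3) and (4) each carry an optimal solution from one program to the other and track its weight.

The observation that a set which cannot be extended into $K$ is a stable cover comes from the first of these arguments. There it is applied to a hypothetical stable set of $H_K$. Here it is applied to all stable sets of $H$, where it becomes an equivalence that determines the feasible region of the projection. No extension then has to be tested against the added constraints, and no optimal solution has to be transferred in either direction.

The argument also yields more than the theorem states. The hypothesis $b_K>0$ of [9] is not used. Moreover, when $\mathcal T$ is nonempty, (B) shows that the gap in (3) is exactly the weight lost by requiring a stable set to meet $K$. In that case the condition in (4) is necessary as well as sufficient.

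**Example 2** *Let $H$ consist of a triangle $K=\{u_1,u_2,u_3\}$ and three pendant edges $\{u_i,v_i\}$. Give each $u_i$ weight $1$ and each $v_i$ weight $t\ge0$. The only stable cover is $\{v_1,v_2,v_3\}$, so $\alpha_{b'}(H_K)=2t$. The heaviest stable sets meeting $K$ have weight $1+2t$, in agreement with (B). Since $\alpha_b(H)=\max\{1+2t,\,3t\}$, inequality (3) is strict exactly when $t>1$.*

## 3. Contracting a Stable Set and Its Neighbors

In this section $G=(V,E)$ is a graph with weights $b\ge0$. For $U\subseteq V$, let $N(U)$ be the set of nodes outside $U$ that have a neighbor in $U$. To *contract* $U$ is to replace it by one new node whose neighborhood is $N(U)$. The *surplus* of a stable set $S$ is $\sigma_b(S)=b(N(S))-b(S)$.

For unit weights, contracting a stable set of surplus one together with its neighbors is a familiar step in node cover algorithms [1,5]. The weighted theorem of [9] is the case $k=\min_{v\in N(S)}b_v$ of the next statement. (The hypothesis on subsets is printed in [9] without the subscript $b$, but the proof there uses the weighted surplus.) The case $|S|=1$ includes the neighborhood folding of Lamm et al. [4].

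**Theorem 3** *Let $S$ be a nonempty stable set of $G$, and put $k=\sigma_b(S)$ and $U=S\cup N(S)$. Assume that $k\ge0$, that $b_v\ge k$ for all $v\in N(S)$, and that $\sigma_b(S')\ge k$ for all nonempty $S'\subseteq S$. Define $G'$ as follows.*

1. *If $N(S)$ is stable, contract $U$ to a node $s$ of weight $k$.*
2. *If $N(S)$ is not stable, delete $U$.*

*In both cases $\alpha_b(G')=\alpha_b(G)-b(S)$.*

**Proof.** Every stable set $X\subseteq U$ other than $N(S)$ satisfies

$$
b(N(S)\setminus X)\ \ge\ b(X\cap S)+k. \tag{C}
$$

Indeed, $N(S)\setminus X$ contains $N(X\cap S)$ if $X$ meets $S$, and it contains a node of weight at least $k$ otherwise. Therefore

$$
b(X)=b(X\cap S)+b(N(S))-b(N(S)\setminus X)\le b(N(S))-k=b(S).
$$

As $S$ has no neighbor outside $U$, a stable set that meets $U$ in such an $X$ stays stable, and loses no weight, when $X$ is replaced by $S$.

It is thus enough to maximize over the stable sets of the forms $J\cup S$ and $J\cup N(S)$ with $J\subseteq V\setminus U$. The second form occurs only in case (1). The map $J\cup S\mapsto J$, $\;J\cup N(S)\mapsto J\cup\{s\}$ is a bijection from these sets to the stable sets of $G'$, and it lowers every weight by $b(S)$. ■

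The estimate for $X\cap S\neq\emptyset$ is the one behind [9, Theorem 8], and the final bijection is the usual folding correspondence. In [9], one first shows that some MWSS contains or avoids $S$, then refines this to a choice between $S$ and $N(S)$, and then treats the two reductions separately. Inequality (C) reaches the choice between $S$ and $N(S)$ in one step, and one bijection handles both reductions.

## References

[1] J. Chen, I. A. Kanj, and G. Xia. Improved upper bounds for vertex cover. *Theoretical Computer Science*, 411:3736–3756, 2010.

[2] R. C. Corrêa, D. Delle Donne, I. Koch, and J. Marenco. General cut-generating procedures for the stable set polytope. *Discrete Applied Mathematics*, 245:28–41, 2018. Numbering as in arXiv:1512.08757.

[3] E. Großmann, K. Langedal, and C. Schulz. A comprehensive survey of data reduction rules for the maximum weighted independent set problem. arXiv:2412.09303, 2024.

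[4] S. Lamm, C. Schulz, D. Strash, R. Williger, and H. Zhang. Exactly solving the maximum weight independent set problem on large real-world graphs. In *Proceedings of ALENEX*, 2019. arXiv:1810.10834.

[5] D. Lokshtanov, N. S. Narayanaswamy, V. Raman, M. S. Ramanujan, and S. Saurabh. Faster parameterized algorithms using linear programming. *ACM Transactions on Algorithms*, 11(2), Article 15, 2014.

[6] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, Amsterdam, 1986.

[7] C. Mannino and A. Sassano. Edge projection and the maximum cardinality stable set problem. In *Cliques, Coloring, and Satisfiability*, DIMACS Series, Volume 26, pages 205–219. American Mathematical Society, 1996.

[8] C. Mannino and E. Stefanutti. An augmentation algorithm for the maximum weighted stable set problem. *Computational Optimization and Applications*, 14:367–381, 1999.

[9] E. C. Sewell, S. H. Jacobson, and H. Kaul. Reductions for the stable set problem. *Algorithmic Operations Research*, 6(1):40–55, 2011.

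[10] M. Vatshelle, K. Langedal, and E. Großmann. Expand & Reduce: a framework bridging branch-and-reduce and dynamic programming. arXiv:2611.24211, 2026.
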